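# Anytime Fairness Without Slack: Competing with the Best Fair Policy in Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a combinatorial bandit with *anytime fairness*, each arm $i$ must have been pulled at least $\lfloor r_it\rfloor$ times after every round $t$. Pokhriyal, Jain, Ghalme and Aggarwal (AAMAS 2025) meet small quotas after an initial period. They reserve a fraction $\eta$ of the rounds for this and lose a factor $1-\eta$ in the approximation ratio.

We remove the restriction on quotas, the initial period and the loss, for monotone submodular rewards with full-bandit feedback and at most $K$ of $N$ arms per round. For every feasible $r$, our algorithm is fair from round one on every sample path. Its $(1-1/e)$-regret against the *best fair policy* is $O\big((\min\{s,s^2\}KN\log N)^{1/3}T^{2/3}\big)$, where $s=K-\sum_ir_i$. The bound improves as the quotas tighten and is zero when they use all the capacity.

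On general matroids we obtain regret $O\big((K^2N\log N/(1-\eta))^{1/3}T^{2/3}\big)$. There slack is necessary: already for a partition matroid with two parts, tight quotas force regret exponential in $N$.

## KEYWORDS

Combinatorial Bandits; Fairness; Submodular Rewards; Proportionate Scheduling

## 1 INTRODUCTION

In a stochastic Combinatorial Multi-Armed Bandit (CMAB), a learner repeatedly selects a set of arms and receives a random reward whose mean $f(S)$ is unknown. Under full-bandit feedback this number is all it observes. When the arms are workers or advertisers, rewards typically have diminishing returns, and each arm may be promised a share $r_i$ of the rounds. Anytime fairness [15] requires this promise to be kept at every moment.

Pokhriyal et al. [16] brought the requirement to CMAB. Their `Fair-CMAB` framework alternates between fairness rounds and rounds given to an unconstrained learner. It needs $r_i\le 1/(2\lceil N/K\rceil)-\epsilon_0$ and an episode length $H\ge1/\epsilon_0$, and it becomes fair after an initial interval. A learner with ratio $\beta$ yields ratio $(1-\eta)\beta$ against the best set $S^\star$, where $\eta$ is the fraction of fairness rounds. The analysis counts no reward in those rounds.

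A good fair policy does earn reward while it meets the quotas, by pulling together arms that complement each other. We therefore compete with the best fair policy. Two difficulties arise. Deadlines couple the rounds, so sets cannot be sampled independently. Also, nearly tight quotas leave almost no room to explore. Our contributions are the following.

1. We construct a random walk on exactly fair schedules in which each round changes by at most one exchange of arms per step. Its stationary law lets us bound the reward of every round by quantities that feasible plays can estimate.
2. Under a cardinality constraint, we obtain fairness from round one for every feasible $r$ (Theorem 1). The $(1-1/e)$-regret against the best fair policy never exceeds the rate $\tilde O(K^{2/3}N^{1/3}T^{2/3})$ that [16] obtains against a smaller benchmark (Theorem 2).
3. We treat matroid constraints, which [16] leaves open. The regret acquires a factor $(1-\eta)^{-1/3}$ (Theorem 3), and this exponent is optimal for bounds of order $\mathrm{poly}(N)\,T^{2/3}$ (Theorem 4).
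4. For arbitrary rewards, we extend the black-box guarantee of [16] to all feasible quotas, all matroids and all rounds (Proposition 1).

## 2 RELATED WORK

### 2.1 Submodular Bandits

Without quotas, Nie et al. [14] and Fourati et al. [7] obtain $(1-1/e)$-regret of order $T^{2/3}$ under a cardinality constraint. The bound $\tilde O(K^{2/3}N^{1/3}T^{2/3})$ of [7] is the one used in [16]. Ganz Rozenman et al. [9] reach $1-1/e$ offline by a random walk on matroid bases, and such walks have led to bandit algorithms for general matroids [1, 3, 20].

Our exchange plans follow the balanced fractional exchanges of Wan and Zhang [20]. Lemma 2 is a stationary form of the linearization in [3, 20], written with the potential of Filmus and Ward [6]. Those walks move a single base. Ours moves a whole schedule and preserves every deadline.

### 2.2 Fairness and Scheduling

Patil et al. [15] introduced anytime fairness for single pulls. Quotas under semi-bandit feedback are studied in [10, 12]. For full-bandit feedback, [2] gives bi-criteria guarantees with constraint violation, and [17] studies merit-based exposure.

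The closest work on our benchmark is by Li, Liu and Ji [11], who assume a value oracle. Their continuous greedy algorithm attains $1-1/e$ of the fair optimum with long-run fairness. They also give a discrete greedy algorithm with short-term fairness, but their utility bounds do not cover it. Tang et al. [18] attain $1-1/e$ with group quotas that hold in expectation. We know of no earlier result that combines this ratio with anytime fairness.

Exactly fair schedules, without rewards, are due to Baruah et al. [4] for cardinality constraints and to Mendoza-Cadena et al. [13] for matroids. Moving along cycles is familiar from dependent rounding [8]. That method compares the reward with the multilinear extension, whose gradient involves sets too large to play. Our lower bound uses the smoothing technique of Vondrák [19].

## 3 PROBLEM FORMULATION

There are $N\ge2$ arms. The actions $\mathcal A$ are the independent sets of a known loopless matroid of rank $K$. Until Section 7 we take $\mathcal A=\{S:|S|\le K\}$, so the bases are the $K$-sets. Smaller sets may be played, as in the submodular learner [7] used by [16].

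In round $t$ the learner plays $S_t\in\mathcal A$ and observes only a reward in $[0,1]$ with conditional mean $f(S_t)$. The horizon $T$ is unknown. Unless stated otherwise, $f:2^{[N]}\to\mathbb R_+$ is monotone and submodular. We write $\rho=1-1/e$ and $L=\ln(eN)$.

### 3.1 Fairness Requirement

Let $n_{i,t}$ be the number of pulls of arm $i$ in the first $t$ rounds.

**Definition 1.** A policy is *anytime fair* for $r\in[0,1]^N$ if, on every instance and with probability one, $n_{i,t}\ge\lfloor r_it\rfloor$ for all $i$ and all $t\ge1$.

Let $P=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal A\}$. Fairness requires $r\in P$, and we call such $r$ *feasible*. Put
$$\eta=\min\{\lambda\ge0:r\in\lambda P\},\qquad \varepsilon=1-\eta,\qquad s=K-\sum_ir_i .$$
Under a cardinality constraint, $\eta=\max\{\sum_ir_i/K,\max_ir_i\}$, as in [16]. We also write $\omega=\min\{1,s\}$ and $\hat s=\max\{1,s\}$, so that $\omega\hat s=s$.

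### 3.2 Regret

The fair optimum is
$$\mathrm{OPT}_r=\max\big\{\mathbb E_{S\sim\mu}f(S):\ \mu\text{ is a distribution on }\mathcal A,\ \Pr\nolimits_\mu(i\in S)\ge r_i\ \ \forall i\big\}.$$
Taking limits of empirical distributions shows that no fair policy has a larger long-run average reward. By monotonicity, some optimal $\mu^\star$ is supported on bases. Its marginal vector $x^\star$ satisfies $x^\star\ge r$ and $\|x^\star-r\|_1=s$.

**Definition 2.** The regret is $\mathcal R(T)=\rho\,T\,\mathrm{OPT}_r-\mathbb E\sum_{t\le T}f(S_t)$.

Mixing $S^\star$ with a distribution that has marginals $r/\eta$ gives $\mathrm{OPT}_r\ge(1-\eta)f(S^\star)$. Hence $\mathcal R(T)$ is at least the $(1-\eta)\rho$-regret studied in [16].

## 4 `BALANCED-CMAB`: A FRAMEWORK BASED ON RANDOM FAIR SCHEDULES

Fix a point $x$ in the convex hull of the bases. An *exchange plan* for $x$ at a base $A$ is a function $\pi:A\times[N]\to\mathbb R_+$ such that
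$$\sum_i\pi(a,i)=1,\qquad\sum_a\pi(a,i)=x_i,$$
and $\pi(a,i)>0$ only if $A-a+i$ is a base. For $i\in A$ this forces $\pi(i,i)=x_i$.

**Definition 3.** A random pair $(A,\pi)$, consisting of a base and an exchange plan at it, is *balanced for $x$* if every set function $\phi$ satisfies
$$\mathbb E\sum_{a,i}\pi(a,i)\,[\phi(A-a+i)-\phi(A)]=0.\tag{1}$$

Taking $\phi(S)=\mathbf 1\{i\in S\}$ shows that $\Pr(i\in A)=x_i$.

*Probes.* Let $Q\subseteq\{i:x_i=1\}$ be a set of *pinned* arms. For a set $C$, let $C^u$ keep each element of $C$ independently with probability $u$. A *probe of arm $i$* at $(A,\pi)$ takes one round:

1. Draw $a\in A$ with probability $\pi(a,i)/x_i$. If $x_i=0$, take the first $a$ for which $A-a+i$ is a base.
2. Draw $u\in[0,1]$ with density $e^{u-1}/\rho$, and let $R=(A-a)^u\cup Q$.
3. Draw a uniform sign $\xi$. Play $R+i$ if $\xi=1$, and play $R$ otherwise.
4. On observing reward $Y$, return $2\rho\,\xi Y$.

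We will probe only when $Q=\emptyset$ or $x>0$. Then $a\in Q$ implies $a=i$. So $R+i\subseteq A-a+i$, and the play is feasible.

Let $g_i$ be the mean of the returned value, averaged also over $(A,\pi)$. The square of the returned value is at most $4\rho^2<2$.

*Connection to Proportionate Scheduling.* Call a sequence $\sigma=(A_1,\dots,A_B)$ of $K$-sets *proportional for $x$* if, for all $i$ and $t\le B$, arm $i$ occurs at least $\lfloor x_it\rfloor$ times among the first $t$ sets. As in [4], such schedules are integral flows.

Our network has a node $t$ with supply $K$ for each round, a node $(i,t)$ for each arm and round, and a sink with demand $KB$. Every $(i,B+1)$ denotes the sink. The arcs are:

- $t\to(i,t)$, with flow in $[0,1]$;
- $(i,t)\to(i,t+1)$, with flow at least $\lfloor x_it\rfloor$.

The first arc records whether $i\in A_t$, and the second counts the pulls of $i$ so far. Putting $x_i$ and $x_it$ on these arcs gives a feasible flow $\bar y$. All bounds are integers, so a proportional schedule exists.

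*The schedule walk.* For a proportional $\sigma$, the difference $\bar y-\sigma$ is a circulation. By flow decomposition, fix a representation
$$\bar y-\sigma=\sum_Cw_C\,\chi_C,\qquad w_C>0,\tag{2}$$
with at most $2NB$ terms. Each $C$ is a simple cycle of the underlying undirected graph. The vector $\chi_C$ is a circulation with entries $\pm1$ on $C$, and its signs agree with those of $\bar y-\sigma$.

The walk moves from $\sigma$ to $\sigma+\chi_C$ with probability $w_C/(KB)$, and otherwise stays at $\sigma$. For $a\in A_t$ and $i\notin A_t$, let $\pi_t(a,i)$ be the total weight of the cycles that replace $a$ by $i$ in round $t$. Put $\pi_t(a,a)=x_a$, and set all other entries to zero.

Lemma 1 shows that the walk is well defined. We write `Schedule`$(x,B)$ for a draw of $(A_t,\pi_t)_{t\le B}$ from a stationary law of this finite chain. The draw does not depend on $f$.

## 5 THE ALGORITHM: `BALANCED-CMAB`

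Suppose first that $s>0$. An episode consists of $B$ scheduled rounds followed by $m=\lceil N/K\rceil$ probes. The quotas are raised slightly, so that the scheduled rounds pay for the probes in advance. An arm whose raised quota reaches 1 is pinned and is pulled during the probes as well.

Between episodes, the unreserved capacity $x-r$ is updated by mirror ascent, with
$$D(z\|z')=\sum_i\big(z_i\ln(z_i/z_i')-z_i+z_i'\big).$$

**Algorithm 1** `Balanced-CMAB`

For each phase $j=0,1,2,\dots$:

1. Set $B=\lceil3N/s\rceil2^j$, $\;n=\lceil2KL\hat s^2\rceil4^j$ and $\theta=\sqrt{L/(2Kn)}$.
2. Set $\ell_i=\min\{1,(r_i(B+m)+1)/B\}$, $\;Q=\{i:\ell_i=1\}$ and $X=\{x:\ell\le x\le\mathbf 1,\ \sum_ix_i=K\}$.
3. Let $z$ minimize $\sum_iz_i\ln z_i$ over $X-r$.
4. Repeat for $n$ episodes:
   - Put $x=r+z$. Draw `Schedule`$(x,B)$ and play $A_1,\dots,A_B$.
   - Choose $m$ distinct arms uniformly. Probe each at $(A_t,\pi_t)$ for a uniform $t\in[B]$.
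   - Let $\hat g_i$ be $N/m$ times the returned value if $i$ was probed, and $0$ otherwise.
   - Replace $z$ by the minimizer of $D\big(\cdot\,\|\,(z_ie^{\theta\hat g_i})_i\big)$ over $X-r$.

Since $N\le Km\le2N$, we have
$$\ell\ge r,\qquad \ell>0,\qquad\|\ell-r\|_1\le(Km+N)/B\le3N/B\le s.\tag{3}$$
In particular, $X$ is nonempty.

If $s=0$, the algorithm does not probe. For rational $r$, it repeats `Schedule`$(r,B)$ with $Br$ integral. For irrational $r$, take a subsequence of $B\to\infty$ along which the law of every finite prefix of $(A_1,\dots,A_B)$ converges. A diagonal argument provides one. The algorithm plays the limiting process.

## 6 THEORETICAL ANALYSIS

We begin with fairness.

**Theorem 1.** *Under a cardinality constraint,* `Balanced-CMAB` *is anytime fair for every feasible $r$.*

The following lemma is the basis of both theorems in this section.

**Lemma 1.** *The schedule walk is a Markov chain on proportional schedules. Under any stationary law, $(A_t,\pi_t)$ is balanced for $x$ for every $t\le B$.*

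*Proof.* Suppose $\chi_C=+1$ on an arc. Then $\sigma<\bar y$ there. Since $\sigma$ and the bounds are integral, $\sigma+1$ respects the upper bound. The case $\chi_C=-1$ is symmetric. Hence $\sigma+\chi_C$ is a proportional schedule.

All arcs at node $t$ point away from it. A simple cycle through $t$ therefore uses exactly two of them, with opposite signs. So a move either leaves $A_t$ unchanged or performs one exchange in it.

There is no cancellation in (2). The cycles that remove $a\in A_t$ thus have total weight $1-x_a$, and those that insert $i\notin A_t$ have total weight $x_i$. Hence $\pi_t$ is an exchange plan.

Deleting the round nodes leaves a tree, so every cycle meets a round node. It follows that
$$\sum_Cw_C\le\sum_t\sum_{a\in A_t}(1-x_a)\le KB,$$
and the transition probabilities are valid.

Finally, if $\sigma'$ is the next state, then
$$\mathbb E[\phi(A_t')-\phi(A_t)\mid\sigma]=\frac1{KB}\sum_{a,i}\pi_t(a,i)[\phi(A_t-a+i)-\phi(A_t)].\tag{4}$$
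Under a stationary law the left side has mean zero, which gives (1). □

**Proof of Theorem 1.** Let $s>0$. We show by induction that $n_{i,t_0}\ge r_it_0$ at each episode boundary $t_0$. This holds at $t_0=0$.

After $\tau\le B$ further rounds, proportionality and $x\ge r$ give
$$n_{i,t_0+\tau}\ge n_{i,t_0}+\lfloor r_i\tau\rfloor=\lfloor n_{i,t_0}+r_i\tau\rfloor\ge\lfloor r_i(t_0+\tau)\rfloor.$$
A pinned arm is pulled in every round of the episode. Any other arm receives at least $\lfloor\ell_iB\rfloor\ge r_i(B+m)$ pulls before the probes begin. So fairness holds during the probes, and the induction continues.

For $s=0$ and rational $r$, the same argument applies without probes. For irrational $r$, fairness up to round $t$ has probability one for every $B\ge t$, and therefore also in the limit. □

We now state the main result.

**Theorem 2.** *Under a cardinality constraint, for every feasible $r$, every monotone submodular $f$ and every $T\ge1$,* `Balanced-CMAB` *satisfies*
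$$\mathcal R(T)\le64\,\big(\min\{s,s^2\}\,KN\ln(eN)\big)^{1/3}\,T^{2/3}.$$

We need two more lemmas. The first holds on every matroid.

**Lemma 2.** *Let $(A,\pi)$ be balanced for $x$, with probe means $g$. If $\lambda\in[0,1]$ and $x'\ge x^\star-\lambda(x^\star-r)$, then*
$$\rho\,\mathrm{OPT}_r-\mathbb Ef(A)\le\langle x'-x,g\rangle+\lambda\omega.$$
*In particular, the left side is at most $\omega$ whenever $x\ge r$.*

*Proof.* The function $h(S)=f(S\cup Q)$ is nonnegative, monotone and submodular. Also $h(A)=f(A)$, because $Q\subseteq A$ almost surely. Define
$$F_u(C)=\mathbb Eh(C^u),\qquad\Delta_u(i|C)=\mathbb E[h(C^u+i)-h(C^u)],$$
$$\Phi(C)=\int_0^1e^{u-1}\,\frac{F_u(C)-h(\emptyset)}u\,du.$$
Submodularity gives $0\le\Delta_u(i|C)\le f(\{i\})\le1$. For $i\notin C$ we have $F_u(C+i)-F_u(C)=u\Delta_u(i|C)$, so
$$\Phi(C+i)-\Phi(C)=\int_0^1e^{u-1}\Delta_u(i|C)\,du\in[0,1].$$
Thus $0\le\Phi\le K$ on bases. With $a$ drawn as in the probe,
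$$g_i=\mathbb E[\Phi(A-a+i)-\Phi(A-a)]\in[0,1].$$

Put $b=\mathbb E\int_0^1e^{u-1}F_u(A)\,du\ge0$. We apply (1) to $\Phi$, use $\frac d{du}F_u(A)=\sum_{a\in A}\Delta_u(a|A-a)$, and integrate by parts:
$$\begin{aligned}\langle x,g\rangle&=\mathbb E\sum_{a,i}\pi(a,i)[\Phi(A-a+i)-\Phi(A-a)]\\&=\mathbb E\sum_{a\in A}[\Phi(A)-\Phi(A-a)]\\&=\mathbb E\int_0^1e^{u-1}\tfrac d{du}F_u(A)\,du\ \le\ \mathbb Ef(A)-b.\end{aligned}\tag{5}$$

For any sets $O$ and $R$, we have $f(O)\le h(R)+\sum_{i\in O}[h(R+i)-h(R)]$. Averaging over independent $O\sim\mu^\star$ and $R=A^u$ gives
$$\mathrm{OPT}_r\le F_u(A)+\sum_ix_i^\star\Delta_u(i|A).$$
Moreover, $\Delta_u(i|A)\le\Delta_u(i|A-a)$ for every $a$. Multiplying by $e^{u-1}$, integrating and taking expectations, we get
$$\rho\,\mathrm{OPT}_r\le b+\langle x^\star,g\rangle.\tag{6}$$

Since $\|x^\star-r\|_1=s$ and $0\le g\le\mathbf 1$, inequality (6) yields $b+\langle x',g\rangle\ge\rho\,\mathrm{OPT}_r-\lambda s$. Since $x'\ge(1-\lambda)x^\star$, it also yields
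$$b+\langle x',g\rangle\ge(1-\lambda)\rho\,\mathrm{OPT}_r\ge\rho\,\mathrm{OPT}_r-\lambda.$$
Combine the better of these two bounds with (5). For the last claim, take $\lambda=1$ and $x'=x$. □

The next lemma is the standard mirror ascent bound.

**Lemma 3.** *Let $Z\subseteq\{z\ge0:\sum_iz_i=s\}$ be compact and convex. Generate $z_1,z_2,\dots\in Z$ as in Algorithm 1, from vectors with $\theta\|\hat g_k\|_\infty\le1$. Then for all $z'\in Z$ and all $n$,*
$$\sum_{k\le n}\langle z'-z_k,\hat g_k\rangle\le\frac{sL}\theta+\theta\sum_{k\le n}\sum_iz_{k,i}\,\hat g_{k,i}^2.$$

*Proof.* Discard the coordinates that vanish on all of $Z$. The Pythagorean inequality for $D$, together with $e^v\le1+v+v^2$ for $|v|\le1$, gives
$$D(z'\|z_{k+1})\le D(z'\|z_k)-\theta\langle z'-z_k,\hat g_k\rangle+\theta^2\sum_iz_{k,i}\hat g_{k,i}^2.$$
Sum over $k$. By optimality of $z_1$, the term $D(z'\|z_1)$ is at most the range of $\sum_iz_i\ln z_i$ on $Z$, which is at most $s\ln N$. □

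**Proof of Theorem 2.** If $s=0$, Lemmas 1 and 2 give $\mathbb Ef(A_t)\ge\rho\,\mathrm{OPT}_r$ in every round. This inequality passes to the limiting process. So assume $s>0$, and put $\Lambda=NKL\hat s$.

*A crude bound.* Each scheduled round has expected regret at most $\omega$ by Lemma 2, and each probe has regret at most 1. Since $\hat s\le K$,
$$m\le2N/\hat s\le B\omega.\tag{7}$$
The probes follow the scheduled rounds, so $\mathcal R(T)\le2\omega T$ for all $T$.

*One phase.* In phase $j$ we have $B\le4N2^j/s$ and $n\le3KL\hat s^24^j$. Let $\lambda=3N/(Bs)\le1$.

Consider the coordinatewise maximum of $\ell$ and $r+(1-\lambda)(x^\star-r)$. It is at most $\mathbf 1$. By (3), its sum is at most $\sum_ir_i+\lambda s+(1-\lambda)s=K$. Raising coordinates therefore gives a point $x'\in X$ with $x'\ge x^\star-\lambda(x^\star-r)$.

Condition on the past at the start of an episode. The pair $(A_t,\pi_t)$ with $t$ uniform is balanced. For its probe means $g$, we have
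$$\mathbb E\hat g=g,\qquad\mathbb E\hat g_i^2\le2N/m\le2K,\qquad\theta\|\hat g\|_\infty\le2K\theta\le1.$$
By Lemma 2 and (7), the expected regret of the episode is at most
$$B\langle x'-x,g\rangle+B\lambda\omega+m\le B\langle x'-x,g\rangle+5N/\hat s.$$
Apply Lemma 3 with $z'=x'-r$ and take expectations. Any initial run of complete episodes of the phase has regret at most
$$B\Big(\frac{sL}\theta+2\theta sKn\Big)+\frac{5Nn}{\hat s}=2sB\sqrt{2KLn}+\frac{5Nn}{\hat s}\le35\Lambda4^j.$$
An unfinished episode adds at most $B\omega+m\le6\Lambda4^j$.

*Summing the phases.* Phase $j$ lasts at least $nB\ge6\Lambda8^j/\omega$ rounds. If round $T$ lies in phase $j\ge1$, then $4^{j-1}\le(\omega T/(6\Lambda))^{2/3}$. Hence
$$\mathcal R(T)\le\big(\tfrac43\cdot35+6\big)\Lambda4^j\le64\,\Lambda^{1/3}(\omega T)^{2/3}.$$
If $T$ lies in phase 0, then $T\le2nB\le24\Lambda/\omega$, and the crude bound gives the same conclusion. Finally, $\hat s\omega^2=\min\{s,s^2\}$. □

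**Remark 1.** Suppose $f(S)=\sum_{i\in S}w_i$. Then $g_i=\rho w_i$ for $i\notin Q$, and $x'$ agrees with $x$ on $Q$. Hence
$$\mathrm{OPT}_r-\mathbb Ef(A)=\langle x^\star-x,w\rangle\le\langle x'-x,g\rangle/\rho+\lambda\omega.$$
For linear rewards, the same algorithm thus has regret of the same order against the full value $\mathrm{OPT}_r$.

*Computation.* Exact stationarity is not needed. Start the walk at any proportional schedule and output a uniformly random one of its first $J$ states. Fairness is unaffected, and $Q\subseteq A_t$ still holds.

By telescoping (4), equation (1) holds for $\Phi$ with error at most $K^2B/J$. The proof of Theorem 2 uses balance nowhere else. Taking $J=2k^2K^2B^2$ in the $k$-th episode therefore adds less than 1 to the total regret. That episode then needs $\mathrm{poly}(N,B,k)$ real arithmetic operations. This covers every case except irrational quotas with $s=0$.

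*Regret Comparison with Earlier Work.* Since $\min\{s,s^2\}\le K$, Theorem 2 implies the monotone submodular guarantee of [16], with no dependence on $H$.

The larger benchmark is out of reach for `Fair-CMAB` itself. Take $K$ consecutive groups of $K$ arms, let $f(S)$ be the fraction of groups that $S$ meets, and let $r_i=\eta/K$. Then $\mathrm{OPT}_r=1$. With ties broken by index, each fairness round of `Fair-CMAB` pulls a single group. Its long-run average reward is then at most $1-\eta+\eta/K$, whichever learner it uses. For $\eta$ near $1/2$ and large $K$, this is below $\rho$.

## 7 OTHER REWARDS AND CONSTRAINTS: DISCUSSION AND APPLICATION

We now allow any matroid. Table 1 collects the upper bounds.

**Table 1: Guarantees up to constants and logarithms. The first three rows concern monotone submodular rewards. In the last two, $\mathcal L$ is the $\beta$-regret of a given learner. Our results are fair from round one, and those of [16] after an initial interval.**

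| Result | Constraint | Quotas | Benchmark | Regret |
|---|---|---|---|---|
| [16] | cardinality | small | $(1-\eta)\rho f(S^\star)$ | $H+(K^2N)^{1/3}T^{2/3}$ |
| Theorem 2 | cardinality | all feasible | $\rho\,\mathrm{OPT}_r$ | $(\min\{s,s^2\}KN)^{1/3}T^{2/3}$ |
| Theorem 3 | matroid | $\eta<1$ | $\rho\,\mathrm{OPT}_r$ | $(K^2N/\varepsilon)^{1/3}T^{2/3}$ |
| [16] | cardinality | small | $(1-\eta)\beta f(S^\star)$ | $H+\mathcal L(\varepsilon T)$ |
| Proposition 1 | matroid | all feasible | $(1-\eta)\beta f(S^\star)$ | $1+\mathcal L(\varepsilon T)$ |

### 7.1 Arbitrary Rewards

We use the following scheduling theorem.

**Lemma 4** ([13, Section 3]). *For every $q\in P$, there is a sequence of independent sets in which, for every $t$, each arm $i$ occurs at least $\lfloor q_it\rfloor$ times among the first $t$ sets.*

The result is proved in [13] for rational $q$. For real $q$, apply it to the rational vectors $(\max_{t\le n}\lfloor q_it\rfloor/t)_i\le q$ and use Kőnig's lemma as $n\to\infty$.

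Define the *frame* as follows. In each round with $\lceil\eta t\rceil>\lceil\eta(t-1)\rceil$, play the next set of the sequence for $q=r/\eta$. All other rounds are *free*. (If $\eta=0$, every round is free.) Among the first $t$ rounds, $\lfloor\varepsilon t\rfloor$ are free. The others give arm $i$ at least $\lfloor q_i\lceil\eta t\rceil\rfloor\ge\lfloor r_it\rfloor$ pulls. Running a learner in the free rounds proves the following.

**Proposition 1.** *Let $f:\mathcal A\to[0,1]$ be arbitrary and let $r$ be feasible. A learner with $\beta$-regret at most $\mathcal L(n)$ for all $n$, where $\beta\le1$, yields an anytime fair policy with $(1-\eta)\beta$-regret at most $\mathcal L(\lfloor(1-\eta)T\rfloor)+1$.*

### 7.2 Submodular Rewards on Matroids

**Theorem 3.** *For every matroid and every $r$ with $\varepsilon>0$, there is an anytime fair policy such that, for all monotone submodular $f$ and all $T$,*
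$$\mathcal R(T)=O\big((K^2NL/\varepsilon)^{1/3}\,T^{2/3}\big).$$

*Proof.* Let $X$ be the set of points $x\ge r$ in the base polytope, and take $Q=\emptyset$. Here $0<s\le K$.

*A balanced base.* For any bases $A$ and $O$, there is a bijection $\iota:A\to O$ such that every $A-a+\iota(a)$ is a base [5]. Averaging these bijections over a convex decomposition of $x\in X$ gives an exchange plan $\pi_A$ at each base $A$. Let $\mu$ be a stationary law of the chain that moves from $A$ to $A-a+i$ with probability $\pi_A(a,i)/K$. For $A\sim\mu$, the pair $(A,\pi_A)$ is balanced. In particular, $\mu$ has marginals $x$.

The distributions on bases with marginals $x$ form a polytope defined by nonnegativity and $N$ equations. Its vertices are supported on at most $N$ bases. We can therefore draw a random vertex $\nu$ with $\mathbb E\nu=\mu$.

*An episode.* Given $x$ and $B$, draw $\nu$ and proceed in two steps.

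1. Continue the frame until $2N$ free rounds have passed, which takes at most $3N/\varepsilon$ rounds. Use $N$ free rounds to probe each arm once, with fresh draws from $\mu$. Use the others to play each base in the support of $\nu$ at least once.
2. Suspend the frame for $B$ rounds. Play so that each base $S$ occurs at least $\lfloor\nu(S)\tau\rfloor$ times in the first $\tau$ of these rounds, for every $\tau$. Lemma 4 in rank one provides such an order.

*Fairness.* Counting its advance play in step 1, each $S$ has been played at least $\nu(S)\tau$ times after $\tau$ rounds of step 2. These plays give arm $i$ at least $x_i\tau\ge r_i\tau$ pulls.

Consider a time at which there have been $t_1$ frame rounds and $t_2$ other rounds. Arm $i$ has at least $\lfloor r_it_1\rfloor$ pulls from the non-free frame rounds and at least $\lceil r_it_2\rceil$ further pulls. The total is at least $\lfloor r_i(t_1+t_2)\rfloor$.

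*Regret.* By the same count, the expected reward of an episode is at least $B\,\mathbb E_\mu f$. Lemma 2 with $\lambda=0$ bounds its regret by $3N/\varepsilon+B\langle x^\star-x,g\rangle$.

In phase $j$, run $n=\lceil2K^2L\rceil4^j$ episodes with $B=\lceil N/\varepsilon\rceil2^j$. Update $x-r$ by mirror ascent over $X-r$, using the returned values as $\hat g$ and $\theta=\sqrt{L/(2n)}\le1/2$.

Put $\Lambda'=K^2NL/\varepsilon$. By Lemma 3, any prefix of the phase has regret at most
$$3N(n+1)/\varepsilon+B+2KB\sqrt{2Ln}=O(\Lambda'4^j).$$
The phase lasts $\Theta(\Lambda'8^j)$ rounds. Sum over the phases as before, using $\mathcal R(T)\le T$ in phase 0. □

### 7.3 Slack Is Necessary on Matroids

The next theorem shows that Theorem 2 has no analogue even for two separate cardinality constraints.

**Theorem 4.** *There is a constant $c>0$ such that, for infinitely many $N$, some partition matroid with two parts on $N$ arms has the following property. For each $\varepsilon\in[0,c]$ there is a feasible $r$ with $1-\eta=\varepsilon$ such that, for every anytime fair policy and every integer $T$ with*
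$$1/c\le T\le\min\{cN/\varepsilon,\ e^{cN}\},$$
*some monotone submodular $f$ with Bernoulli rewards gives $\mathcal R(T)\ge T/200$.*

At $\varepsilon=0$, where $cN/\varepsilon$ is read as infinite, the regret is exponential in $N$. Taking $\varepsilon=e^{-cN}$ and $T=\lfloor1/\varepsilon\rfloor$ shows that a bound $\mathrm{poly}(N)\,\varepsilon^{-a}T^{2/3}$ requires $a\ge1/3$.

The quotas will keep one part nearly full in almost every round. We construct rewards that reveal nothing in such rounds.

*Proof.* The parts are $U$, with $3n$ arms, and $V$, with $Mn$ arms. Each has capacity $n$, and the constant $M$ is fixed below. Put $r_i=(1-\varepsilon)/3$ on $U$ and $r_i=0$ on $V$. Then $\eta=1-\varepsilon$.

Choose uniformly a partition of $U$ into $n$-sets $U_1,U_2,U_3$, and disjoint $n$-sets $V_1,V_2,V_3\subseteq V$. Describe a set $S$ by
$$p_j=\frac{|S\cap U_j|}n,\qquad q_j=\frac{|S\cap V_j|}n,\qquad y=\frac{|S\cap V|}n-\sum_jq_j.$$
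A smooth function of $(p,q,y)$ with nonnegative first partial derivatives and nonpositive second partial derivatives defines a monotone submodular function of $S$.

*Step 1: two functions that agree to first order.* Fix a smooth, positive, nonincreasing convex function $\Gamma$ on $[0,\infty)$ that equals $(3e^{-y}-1)/2$ on $[0,1.05]$. This is possible because $1.05<\ln3$. Define
$$\begin{aligned}17F&=8\Big[1-\Gamma(y)\prod_j(1-q_j)\Big]+3\sum_j\Big[1-(1-p_j)\prod_{l\ne j}(1-q_l)\Big],\\17G&=8\Big[1-\Gamma\Big(y+\sum_jq_j\Big)\Big]+3\sum_jp_j.\end{aligned}$$
Both functions take values in $[0,1]$, and their derivatives have the required signs. We have $F=1$ at each set $U_j\cup V_j$. The function $G$ depends only on $|S\cap U|$ and $|S\cap V|$. On feasible sets,
$$G\le(12\rho+3)/17<0.623.$$

We have $F=G$ whenever $q=0$. If in addition $p=(\frac13,\frac13,\frac13)$ and $y\le1.05$, then
$$17\,\partial_{q_j}F=8\Gamma(y)+4=12e^{-y}=17\,\partial_{q_j}G.$$
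Let $d$ be the Euclidean norm of $(p-\frac13\mathbf 1,\,q)$. By Taylor's theorem, for $y\le1.05$,
$$|F-G|=O(d^2),\qquad\|\nabla(F-G)\|=O(d).\tag{8}$$

*Step 2: making them agree exactly.* For small $\delta>0$, choose $\zeta\in(0,\delta)$ and a smooth $\varphi:[0,\infty)\to[0,1]$ such that
$$\varphi=1\text{ on }[0,\zeta],\qquad\varphi=0\text{ on }[\delta,\infty),\qquad|\varphi'(d)|\le\delta/d,\qquad|\varphi''(d)|\le\delta/d^2.$$
A fixed smooth step function of $\ln(d/\delta)/J$ has these properties when $J$ is large.

Also fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[1.05,\infty)$. Then $\psi=\varphi(d)\chi(y)$ has gradient $O(\delta/d)$ and Hessian $O(\delta/d^2)$.

Let $\tilde F=(1-\psi)F+\psi G$. By (8) and the product rule, each first or second partial derivative $\partial$ satisfies
$$\big|\partial\tilde F-(1-\psi)\,\partial F-\psi\,\partial G\big|\le C_0\delta,$$
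where $C_0$ is an absolute constant. The error vanishes unless $\tau:=\sum_jp_j+\sum_jq_j+y\le3$.

Put $\delta'=C_0e^3\delta$, and fix $\delta$ so that $\delta'\le10^{-3}$. Define
$$f=\frac{\tilde F+\delta'(1-e^{-\tau})}{1+\delta'},\qquad f_0=\frac{G+\delta'(1-e^{-\tau})}{1+\delta'}.$$
Where $\tau\le3$, the added term has first derivatives at least $C_0\delta$ and second derivatives at most $-C_0\delta$. Hence $f$ is monotone and submodular, with values in $[0,1]$. Moreover:

- $\mathrm{OPT}_r\ge0.999$, by mixing the three sets $U_j\cup V_j$ equally;
- $f_0$ does not depend on the hidden sets, and $f_0\le0.624$ on feasible sets;
- $f(S)=f_0(S)$ whenever $S$ is feasible and $d\le\zeta$.

*Step 3: a fair policy cannot find the hidden sets.* Let $M=\lceil6/\zeta\rceil$. Call a feasible set *full* if $|S\cap U|\ge(1-\zeta/2)n$.

For a fixed full set, the means of $p_j-\frac13$ and $q_j$ are at most $\zeta/6$ in absolute value. If all six coordinates are within $\zeta/6$ of their means, then $d\le\sqrt6\,\zeta/3<\zeta$. Hoeffding's inequality for sampling without replacement therefore gives
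$$\Pr\big(f(S)\ne f_0(S)\big)\le12e^{-n\zeta^2/18}.$$

A fair policy makes at least $n(T-\varepsilon T-3)$ pulls in $U$ during the first $T$ rounds. So at most $k=\lfloor2(\varepsilon T+3)/\zeta\rfloor$ of its plays are not full.

Realize the rewards as $\mathbf 1\{W_t\le f(S_t)\}$ with independent uniform $W_t$. Condition on the $W_t$ and on the policy's random seed. For each string in $\{0,1\}^k$, simulate $T$ rounds. Answer full plays with $\mathbf 1\{W_t\le f_0(S_t)\}$. Answer the other plays with successive bits of the string, and with 0 once it is exhausted.

These simulations do not depend on the hidden sets, and together they contain at most $2^kT$ sets. Except with probability $12\cdot2^kTe^{-n\zeta^2/18}$, we thus have $f=f_0$ on every full set among them.

On that event, induction on $t$ shows that the real run equals the simulation whose string lists the real rewards of the non-full plays. Hence
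$$\mathbb E\sum_{t\le T}f(S_t)\le0.624\,T+k+12\cdot2^kT^2e^{-n\zeta^2/18}.$$
In the stated range of $T$, we have $k\le8cT/\zeta$ and $k\le2(cN+3)/\zeta$, where $N=(M+3)n$. For small $c$ and large $n$, each of the last two terms is therefore at most $T/1000$.

Since $0.999\rho>0.631$, the regret averaged over the hidden sets is at least $T/200$. Some choice of hidden sets attains this bound. □

## 8 CONCLUSION AND FUTURE WORK

Under a cardinality constraint, a learner can meet any feasible quotas in every round and still earn $1-1/e$ of the fair optimum, with a regret bound that shrinks as the quotas tighten. On general matroids the same ratio is attainable with slack, and without slack it can take exponentially many rounds.

We do not claim that the exponent $2/3$ is optimal, and we make no running-time claim for Section 7. For non-monotone rewards we have only the benchmark of Proposition 1. It also remains open to determine the best ratio attainable with polynomial regret on matroids with tight quotas, which Theorem 4 places strictly below $1-1/e$.
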